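# Leveraging Demonstrations of Unknown Quality: The Price of Not Knowing the Expert

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao et al. (2023) showed that demonstrations reduce online regret when the learner knows the expert's competence, and suggested that the expert's knowledgeability need not be known accurately. We determine what this knowledge is worth in their model, for linear bandits on the unit sphere. We prove a lower bound on the trade-off between regret under a perfectly knowledgeable expert and regret under the worst knowledgeability, and we match it up to logarithms. With horizon $T$ and $N$ demonstrations from a highly deliberate expert, unknown knowledgeability multiplies the regret by $\min\{T^{1/4},(T/N)^{1/3}\}$ if the deliberateness is finite and known exactly. If it is known only within a factor of two, the price is $T^{1/4}$ for every $N\le T$. The difference arises because the scatter of the expert's actions reveals the reward it expects, and the learner can audit this claim. Informed Thompson sampling attains the trade-off with a suitable hyperprior, but can fall polynomially short with any single guess of the knowledgeability.

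## 1 Introduction

An agent that is pretrained on demonstrations must decide how far to trust them. Too little trust wastes interactions on what the demonstrator already knew. Too much trust makes the agent repeat the demonstrator's errors without collecting the data that would expose them.

Hao et al. (2023) describe an expert by its *knowledgeability* $\lambda$ and *deliberateness* $\beta$. They bound the regret of informed Thompson sampling (iTS) on independent arms when both numbers are known. For practical use they estimate $\beta$ and plug in a guess for $\lambda$, and their experiments suggest that a wrong guess costs little (their Sections 5.2 and 6.2). We ask *how much of the benefit of a good expert any algorithm can keep without being told that the expert is good.*

**Contributions.** We obtain three results.

(i) We prove a lower bound, for every policy, on the trade-off between exploiting a perfect expert and surviving a poor one. It accounts for the horizon, the size of the dataset, the deliberateness, and the accuracy to which the deliberateness is known.

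(ii) We match the bound up to logarithms with a policy that audits the expert. For $\beta\ge T$ this gives the following rates, up to logarithms.

| The learner knows | Regret ratio to a learner who knows $(\beta,\lambda)$ | Regret at $\lambda=\infty$ if the worst case must stay $\tilde O(\sqrt T)$ |
|---|---|---|
| $\lambda$, and $\beta$ within a factor 2 | $1$ | $\tilde O(1)$ |
| a finite $\beta$ exactly, but not $\lambda$ | $\min\{T^{1/4},(T/N)^{1/3}\}$ | $\min\{\sqrt T,T/N\}$ |
| $\beta$ within a factor 2, or $\beta=\infty$, but not $\lambda$ | $T^{1/4}$ | $\sqrt T$ |

(iii) For known $\beta$, we show that iTS with an explicit hyperprior on $\lambda$ attains the whole trade-off. With any fixed guess of $\lambda$, its ratio at $\beta=\infty$ is at least $T^{2/5}$ up to logarithms.

**Related Work.** The closest result is due to Cutkosky et al. (2022), who build on Lattimore (2015). Given a hint for the optimal action on the unit ball, they show that regret against the hint and worst-case regret have optimal product of order $dT$. The last row of the table is a Bayesian counterpart of this product law in fixed dimension, and we borrow their plan of testing a hint before following it. Our main result shows that softmax demonstrations break the product law, and identifies the law that replaces it.

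Cheung and Lyu (2024) show that offline rewards of unknown bias cannot be exploited safely. Here the rewards are unbiased and only the actions are in doubt. Bubeck et al. (2013) study bandits with a known optimal value, whereas our learner sees only a value claimed by the expert. Agnihotri et al. (2024) extend the competence model to preference data.

Several of our tools are familiar. That low regret on the sphere implies little information goes back to Rusmevichientong and Tsitsiklis (2010). Mixture priors are an established safeguard for historical data (Schmidli et al., 2014). Sellke and Valiant (2026) compare Thompson sampling with arbitrary policies, for mistake counts on independent arms.

## 2 Problem Setting

Fix $d\ge3$, $T\ge3$ and $1\le N\le T$. Actions lie on the unit sphere of $\mathbb R^d$, and $\theta\sim\mathcal N(0,I)$. Action $A_t$ yields $R_t=\langle A_t,\theta\rangle+\eta_t$, with independent standard Gaussian noise. Write $|\cdot|$ for the Euclidean norm and $u=\theta/|\theta|$. The regret of one play of $a$ is
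$$|\theta|-\langle a,\theta\rangle=\tfrac12|\theta|\,|a-u|^2.\tag{1}$$

An expert with competence $\beta,\lambda\in[1,\infty]$ holds a vector $\vartheta\sim\mathcal N(\theta,I/\lambda^2)$, with direction $v=\vartheta/|\vartheta|$. It draws $N$ independent actions $\bar A_n$ with density proportional to $\exp(\beta\langle a,\vartheta\rangle)$. If $\beta=\infty$ it always plays $v$. The dataset $\mathcal D_0$ contains these actions and their rewards. Given $\vartheta$ and the demonstrated actions,
$$\theta\sim\mathcal N\Big(\frac{\lambda^2}{1+\lambda^2}\,\vartheta,\ \frac{I}{1+\lambda^2}\Big).\tag{2}$$

Let $\mathfrak{BR}_{\beta,\lambda}(\pi)$ be the Bayesian regret of policy $\pi$ over $T$ online rounds, and let $\mathfrak{BR}^*_{\beta,\lambda}$ be its infimum over policies.

Constants $c,C>0$ depend only on $d$, and $L=\log T$. We write $X\asymp Y$ for equality up to constants, $X\lesssim Y$ for $X\le CL^CY$, and $X\approx Y$ if also $Y\lesssim X$. Define
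$$b=\frac N\beta,\qquad \kappa(\lambda)=\min\{\lambda^2,N\beta\},\qquad \psi(\lambda)=\frac{T}{\sqrt T+b+\kappa(\lambda)}.$$
Here $b$ and $\kappa$ measure the information about $u$ in the offline rewards and the offline actions, respectively. Note that
$$\psi(\lambda)\asymp\min\{\sqrt T,\,T/b,\,T/\kappa(\lambda)\},\qquad \psi(1)+b\asymp\sqrt T+b.\tag{3}$$

### 2.1 Unknown Competence

The learner does not know $\lambda$. It knows that the deliberateness lies in $\mathcal I=[\beta,(1+\varepsilon)\beta]$, for a given $\varepsilon\in[0,1]$. The *consistency* and *robustness* of a policy are
$$\mathrm{Con}(\pi)=\sup_{\beta'\in\mathcal I}\mathfrak{BR}_{\beta',\infty}(\pi),\qquad \mathrm{Rob}(\pi)=\sup_{\beta'\in\mathcal I,\ \lambda\in[1,\infty]}\mathfrak{BR}_{\beta',\lambda}(\pi).$$
The *price of unknown competence* is
$$\mathrm{Price}=\inf_\pi\ \sup_{\beta'\in\mathcal I,\ \lambda\in[1,\infty]}\frac{1+\mathfrak{BR}_{\beta',\lambda}(\pi)}{1+\mathfrak{BR}^*_{\beta',\lambda}}.$$

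Define the *audit precision* $q=\min\{N,\varepsilon^{-2}\}$ if $\beta<\infty$, and $q=1$ if $\beta=\infty$. The trade-off will be governed by
$$F(B)=\frac{T}{\sqrt{(B+b)(B+b+q)}}.$$

**Remark 2.1.** Hao et al. use finite action sets, and in their linear experiments draw $K$ arms from the sphere. For finite $\beta$ and uniform arms, our model is the limit $K\to\infty$. Indeed, hide our $N$ demonstrations at random positions among $K-N$ further uniform arms. The likelihood ratio of their experiment to this one is $(1+o(1))(\mathcal Z/\mathcal Z_K)^N$, where $\mathcal Z$ and $\mathcal Z_K$ are the spherical and empirical averages of $e^{\beta\langle a,\vartheta\rangle}$. This tends to $1$ in probability, uniformly over $\lambda\ge1$ and bounded $\beta$, and the best arm tends to $u$. So the lower bounds of Theorems 4.2 and 4.3 also hold for these finite sets, once $K$ is large in terms of $d,T,\beta$.

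## 3 Auditing the Expert

The mean of the demonstrated actions reveals the direction of $\vartheta$, and their scatter reveals $\beta|\vartheta|$. If $\beta$ is known, the learner therefore learns $|\vartheta|$, the reward that the expert expects from its favourite action. The offline rewards show what that action really pays. The discrepancy is one coordinate of the expert's error, and observing it costs no regret.

Let $m(k)$ be the mean of $\langle a,v\rangle$ under the density proportional to $e^{k\langle a,v\rangle}$. Put
$$\bar a=\frac1N\sum_n\bar A_n,\qquad \hat v=\bar a/|\bar a|,\qquad D(x)=\big|x-|x|\hat v\big|.$$
The function $D$ is 2-Lipschitz, and by (1) one play of $\hat v$ costs $D(\theta)^2/(2|\theta|)$. Ridge estimates use regularizer $1$ and all data available at the time. The polylogarithmic factors $\Lambda_0,\Lambda$ come from Lemma 3.1.

**Algorithm 1** (policy $\pi_B$, with budget $B\ge1$, stopped after $T$ rounds).

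1. Let $\hat\theta_0$ be the offline ridge estimate. If $\beta<\infty$ and $N\ge\Lambda_0$, set $Z=\langle\hat v,\hat\theta_0\rangle-m^{-1}(|\bar a|)/\beta$. Otherwise set $Z=0$. Let $S=(|Z|-\Lambda/\sqrt q)_+$.
2. Play each basis vector $n=\lceil\min\{\psi(1),B+TS^2\}\rceil$ times and compute the ridge estimate $\hat\theta$.
3. If $D(\hat\theta)\le4\Lambda/\sqrt{n+b}$, play $\hat v$ from then on.
4. Otherwise play each basis vector $\lceil\psi(1)\rceil$ more times, and commit to the direction of the new ridge estimate.

**Lemma 3.1.** *There are $\Lambda_0,\Lambda$ of the form $CL^C$ such that, for every $\beta'\in\mathcal I$ and every $\lambda$, the following hold with probability at least $1-T^{-5}$.*

*(a) $|\theta|,|\vartheta|\le\Lambda$, $\ |\theta-\vartheta|\le\Lambda/\lambda$, and $D(\theta)\le\Lambda/\sqrt{\kappa(\lambda)}$.*

*(b) $|Z-\langle\hat v,\theta-\vartheta\rangle|\le\Lambda/\sqrt q$.*

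*(c) Whenever each basis vector has been played at least $n\ge1$ times, the ridge estimate is within $\Lambda/\sqrt{n+b}$ of $\theta$.*

Appendix B gives the proof.

## 4 A Tight Regret Analysis

### 4.1 The Benchmark of Known Competence

Our lower bounds for general policies rest on a two-point inequality, proved in Appendix C.

**Lemma 4.1.** *Let $\theta,\theta'$ have norms $r,r'$ within a factor $2$ of each other, and directions $u,u'$. Put $x=|u-u'|$ and $z=\langle u,\theta'-\theta\rangle$. Run one policy in both environments, with offline data of laws $P_0$ and $P_0'$. Its expected regrets satisfy*
$$\mathcal R+\mathcal R'\ge c\,rx^2\min\{T,z^{-2}\}\exp\big(-\mathrm{KL}(P_0\|P_0')-8rx^2\mathcal R\big).$$

**Theorem 4.2.** *For all $\beta,\lambda\in[1,\infty]$,*
$$c\,\psi(\lambda)\le\mathfrak{BR}^*_{\beta,\lambda}\lesssim1+\psi(\lambda).$$
*The upper bound requires $\beta$ to be known only within a factor $2$.*

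The proof is in Appendix D. When $\lambda$ is known, rough knowledge of $\beta$ is therefore enough.

### 4.2 A Lower Bound for Unknown Competence

The next theorem is our main result.

**Theorem 4.3.** *For every policy $\pi$,*
$$\mathrm{Rob}(\pi)\ge c\,\big(\psi(1)+F(1+\mathrm{Con}(\pi))\big).$$

The proof is in Appendix E. To see where $F$ comes from, note that a policy with consistency $B$ cannot detect a sideways error of size $y=(B+b)^{-1/2}$. An expert with $\lambda=1/y$ makes errors of this size, and following it costs $Ty^2$. The audit misses such an expert with probability about $\min\{1,1/(y\sqrt q)\}$. The product of these two quantities is of order $F(B)$.

### 4.3 The Matching Upper Bound

**Theorem 4.4.** *For all $B\ge1$, $\beta'\in\mathcal I$ and $\lambda\in[1,\infty]$,*
$$\mathfrak{BR}_{\beta',\lambda}(\pi_B)\lesssim U_B(\lambda):=B+\psi(\lambda)+\min\{T/\kappa(\lambda),\,F(B)\}.$$
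*In particular, if $1+\psi(\infty)\le B\le1+\psi(1)$, then $\mathrm{Con}(\pi_B)\lesssim B$ and $\mathrm{Rob}(\pi_B)\lesssim\psi(1)+F(B)$.*

The proof is in Appendix F. By Theorem 4.2, consistency cannot be of smaller order than $\psi(\infty)$, and robustness cannot be of smaller order than $\psi(1)$. So Theorems 4.3 and 4.4 determine the whole frontier, up to logarithmic factors and an additive polylogarithmic term in the consistency.

**Corollary 4.5.** *Let $\beta\ge T$. Then*
$$\mathrm{Price}\approx\min\{T^{1/4},(T/q)^{1/3}\}.$$
*Every policy with $\mathrm{Rob}(\pi)\lesssim\sqrt T$ has $1+\mathrm{Con}(\pi)\gtrsim\min\{\sqrt T,T/q\}$, and this is attained.*

*Proof.* Here $b\le1$, $\psi(\infty)\le1$, $\psi(1)\asymp\sqrt T$ and $F(B)\asymp T/\sqrt{B(B+q)}$. By Theorem 4.2, a policy with ratio $\rho$ has $1+\mathrm{Con}\lesssim\rho$ and $\mathrm{Rob}\lesssim\rho\sqrt T$. Theorem 4.3 then gives $\rho^3(\rho+q)\gtrsim T$, which is the lower bound.

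Conversely, $B=\min\{T^{1/4},(T/q)^{1/3}\}$ satisfies $F(B)\le B\sqrt T$, so $U_B(\lambda)\le CB(1+\psi(\lambda))$ by (3). For the last claim, $F(B)\lesssim\sqrt T$ holds exactly when $B\gtrsim\min\{\sqrt T,T/q\}$. ∎

**Remark 4.6.** Let $W=F(B)$ and $\beta\ge T$. For $B\ge q$ the frontier is the product law $BW\asymp T$. For $B\le q$ it becomes $BW^2\asymp T^2/q$. The audit lowers the price only when $N$ exceeds $T^{1/4}$ and $\beta$ is known to relative accuracy better than $T^{-1/8}$. A perfectly deliberate expert has no scatter and cannot be audited.

## 5 Informed Thompson Sampling

At each round, iTS draws $\tilde\theta_t$ from the posterior given all offline and online data, and plays its direction. We study exact sampling throughout.

### 5.1 Guessing the Knowledgeability

Let $\pi^{\lambda_0}$ be iTS with its posterior computed as if $\lambda=\lambda_0\in[1,\infty)$.

**Theorem 5.1.** *Let $\beta=\infty$ and $N\ge CL$ for a sufficiently large $C$. Then*
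$$\mathfrak{BR}_{\infty,\infty}(\pi^{\lambda_0})\ge\frac{cT}{\sqrt T+\lambda_0^2},\qquad \mathfrak{BR}_{\infty,1}(\pi^{\lambda_0})\ge c\min\{T,\lambda_0^3/L\}.$$

The proof is in Appendix G. A guess $\lambda_0\le T^{3/10}$ thus has regret at least $cT^{2/5}$ with a perfect expert. A larger guess has regret at least $cT^{9/10}/L$ at $\lambda=1$. Either way the ratio is $\gtrsim T^{2/5}$, while the optimal ratio is $T^{1/4}$.

### 5.2 A Hyperprior on the Knowledgeability

To transfer Theorem 4.4 to iTS we use the following comparison.

**Lemma 5.2.** *Let $\mathcal D_0$ have any joint law with $\theta\sim\mathcal N(0,I)$. Under this law, iTS with the correct posterior satisfies $\mathfrak{BR}(\mathrm{iTS})\lesssim1+\mathfrak{BR}(\pi)$ for every policy $\pi$.*

**Theorem 5.3.** *Let $\varepsilon=0$ and $B\ge1$. Give $\lambda$ the hyperprior with mass proportional to $1/U_B(2^j)$ on $2^j$, for $0\le j\le\lceil2\log_2T\rceil$. The resulting iTS policy satisfies $\mathfrak{BR}_{\beta,\lambda}\lesssim U_B(\lambda)$ simultaneously for all $\lambda\in[1,\infty]$.*

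Both are proved in Appendix H. With this hyperprior, iTS reaches the optimal frontier without any explicit test.

## 6 Conclusions and Future Work

We have determined, up to logarithms, how far the benefit of demonstrations survives ignorance of their quality on the sphere. The loss can be polynomial for every algorithm, and it depends on how precisely the expert's expected reward can be checked. For known deliberateness, replacing the guess in iTS by a hyperprior removes all avoidable polynomial loss.

We have not optimized the logarithms or the dependence on $d$. The audit relies on the softmax form of the expert, and the parameter $\varepsilon$ captures only one way in which that form can be wrong. The frontiers for other expert models, for several experts, and for small action sets remain to be found.

## Appendix A. Preliminaries

We use three published facts.

**(F1)** For every event $E$, $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Lattimore and Szepesvári, 2020, Theorem 14.2).

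**(F2)** For predictable unit vectors $A_s$, let $V_t=I+\sum_{s<t}A_sA_s^\top$. With probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{s<t}A_s\eta_s\Big\|_{V_t^{-1}}\le\gamma_t:=\sqrt{d\log t+2\log(1/\delta)},$$
and then the ridge estimate satisfies $\|\hat\theta_t-\theta\|_{V_t}\le|\theta|+\gamma_t$. Also $\sum_{s\le t}\|A_s\|^2_{V_s^{-1}}\le2d\log(1+t)$ (Abbasi-Yadkori et al., 2011, Theorems 1 and 2, Lemma 11).

**(F3)** For $N\ge CL$ independent vectors in $\mathbb R^d$ with second moment $I$ and bounded sub-Gaussian norm, the empirical second moment is at least $I/4$ with probability $1-T^{-10}$ (Vershynin, 2010, Theorem 5.39).

Let $\nu_{k,v}$ be the law on the sphere with density proportional to $e^{k\langle a,v\rangle}$, and let $a^\perp$ be the component of $a$ orthogonal to $v$.

**Lemma A.1.** *Uniformly in $k\ge0$, for $a\sim\nu_{k,v}$:*

*(a) $(1+k)(1-\langle a,v\rangle)$ is sub-exponential and $\sqrt{1+k}\,a^\perp$ is sub-Gaussian.*

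*(b) $\mathbb E|a^\perp|^2\asymp(1+k)^{-1}$, $\ \mathbb E\langle a,v\rangle^2\asymp1$, $\ m'(k)\asymp(1+k)^{-2}$, and $m(k)\asymp k/(1+k)$.*

*(c) $\mathrm{KL}(\nu_{k,v}\|\nu_{k,v'})\le k|v-v'|^2/2$, and $\mathrm{KL}(\nu_{k,v}\|\nu_{sk,v})\le C(s-1)^2$ for $s\ge1$.*

*Proof.* Let $Y=1-\langle a,v\rangle$ and $p=(d-3)/2$. The density of $Y$ on $[0,2]$ is proportional to $e^{-ky}(y(2-y))^p$. Hence the density of $(1+k)Y$ is at most $Cx^pe^{-x}$ everywhere, and at least $cx^pe^{-x}$ on $[0,1]$. Parts (a) and (b) follow, since $|a^\perp|^2=Y(2-Y)$, $m'(k)=\operatorname{Var}Y$ and $m(0)=0$.

The first divergence in (c) equals $km(k)(1-\langle v,v'\rangle)$. The second is at most $\frac12(s-1)^2k^2\sup_{k'\ge k}m'(k')$, by Taylor's theorem for the log-partition function. ∎

## Appendix B. Proof of Lemma 3.1

Each concentration bound below is taken with failure probability $T^{-10}$. Gaussian tails give $|\theta|,|\vartheta|\lesssim1$ and $|\theta-\vartheta|\lesssim1/\lambda$.

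If $\beta=\infty$, then $\hat v=v$, $b=0$, $q=1$ and $Z=0$, and the claims follow from these bounds and (F2). So let $\beta<\infty$ and $k=\beta'|\vartheta|$, which satisfies $1+k\lesssim\beta$.

*Part (a).* Bernstein's inequality and Lemma A.1(a) give
$$|\langle\bar a,v\rangle-m(k)|\lesssim\frac1{(1+k)\sqrt N},\qquad|\bar a^\perp|\lesssim\frac1{\sqrt{(1+k)N}}.\tag{4}$$
Therefore
$$|\hat v-v|\le\frac{2|\bar a-m(k)v|}{m(k)}\lesssim\frac{\sqrt{1+k}}{k\sqrt N}.\tag{5}$$
So $D(\vartheta)=|\vartheta||\hat v-v|\lesssim(N\beta)^{-1/2}$, and $D(\theta)\le D(\vartheta)+2|\theta-\vartheta|$ gives (a).

*Part (c).* By Lemma A.1 and symmetry about $v$, we may apply (F3) to the whitened demonstrations. This gives
$$I+\sum_n\bar A_n\bar A_n^\top\succeq\frac{N}{CL}\Big(vv^\top+\frac I{1+k}\Big),\tag{6}$$
which is trivial when $N$ is too small for (F3). Exploration adds $nI$ to the left side, so (F2) gives (c).

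*Part (b).* If $N<\Lambda_0$, then $Z=0$ and $q\lesssim1$, and the claim follows from $|\theta-\vartheta|\lesssim1$. Let $N\ge\Lambda_0$, with $\Lambda_0$ sufficiently large. Then
$$\big||\bar a|-m(k)\big|\lesssim\frac1{(1+k)\sqrt N}.$$
For $k\le1$ this is immediate from (4). For $k>1$ we have $\langle\bar a,v\rangle\ge c$, so $0\le|\bar a|-\langle\bar a,v\rangle\le C|\bar a^\perp|^2$, and (4) applies again.

Put $\hat k=m^{-1}(|\bar a|)$. Integrating $m'$ gives
$$|m(\hat k)-m(k)|\ge\frac{c|\hat k-k|}{(1+k)(1+\hat k)}.$$
Thus $|\hat k-k|\lesssim(1+\hat k)/\sqrt N$. Since $N\ge\Lambda_0$, this implies $|\hat k-k|\lesssim(1+k)/\sqrt N$. Hence
$$\big|\hat k/\beta-|\vartheta|\big|\lesssim N^{-1/2}+\varepsilon.$$

By (5) and $|\hat v-v|\le2$, we have $\sqrt{1+k}\,|\hat v-v|\lesssim1$. Then (6) and (F2) give $|\langle\hat v,\hat\theta_0-\theta\rangle|\lesssim N^{-1/2}$. Finally, $\big|\langle\hat v,\vartheta\rangle-|\vartheta|\big|\le D(\vartheta)\lesssim N^{-1/2}$. Adding the three errors proves (b). ∎

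## Appendix C. Proof of Lemma 4.1

Let $\tau=\min\{T,\lfloor z^{-2}\rfloor+1\}$. The component of $\theta'-\theta$ orthogonal to $u$ has norm at most $r'x$. So for every action $a$,
$$\tfrac12\langle a,\theta'-\theta\rangle^2\le z^2+r'^2x^2|a-u|^2.$$
By (1), $\mathbb E\sum_t|A_t-u|^2=2\mathcal R/r$ in the first environment. The chain rule therefore bounds the divergence between the two laws of the history, up to the choice of $A_\tau$, by
$$H=\mathrm{KL}(P_0\|P_0')+1+8rx^2\mathcal R.$$

If $|A_t-u|\ge x/2$, round $t$ costs at least $rx^2/8$ under $\theta$. Otherwise it costs at least $r'x^2/8$ under $\theta'$. By (F1), each round $t\le\tau$ contributes at least $rx^2e^{-H}/32$ to $\mathcal R+\mathcal R'$. Since $\tau\ge\min\{T,z^{-2}\}$, the lemma follows. ∎

## Appendix D. Proof of Theorem 4.2

Write $\kappa=\kappa(\lambda)$.

*Upper bound.* Apply Theorem 4.4, whose proof does not use the present theorem, with $\varepsilon=1$ and $B=1+\psi(\lambda)$. If $\kappa\ge\sqrt T+b$, then $T/\kappa\le2\psi(\lambda)$. Otherwise $\psi(\lambda)\asymp\psi(1)$, and (3) gives $F(B)\le T/(B+b)\le C\psi(\lambda)$.

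*Lower bound.* We may assume $\kappa<\infty$. Fix a policy with Bayesian regret $G$, and set $y=(\sqrt T+G+b+\kappa)^{-1/2}$. We construct a map $(\theta,\vartheta)\mapsto(\theta',\vartheta')$ that preserves the joint law, and an event $E$ of probability at least $c$. Let $P_H$ denote projection onto a plane $H$.

- If $\kappa=\lambda^2$, choose a plane $H\subseteq v^\perp$ measurably in $v$. This is possible since $d\ge3$. Keep $\vartheta$, and rotate $\theta$ in $H$ by the angle $\lambda y\le1$. This preserves the law, by (2). Let $E$ require $|\vartheta|\ge1$, $1\le|\theta|\le C$ and $1\le\lambda|P_H\theta|\le2$. The law of the demonstrated actions is unchanged and $\theta'-\theta\perp v$. So on $E$ the offline divergence is at most $Cby^2$, by Lemma A.1(b).
- If $\kappa=N\beta$, rotate both vectors by the angle $y$ in a fixed plane $H$. Let $E$ require $|P_H\theta|\ge1$ and $|\theta|,|\vartheta|\le C$. On $E$ the offline divergence is at most $CN\beta y^2+CNy^2$, by Lemma A.1(c).

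In both cases, on $E$, the offline divergence is at most $C$, $|\theta'|=|\theta|$ and $|\theta'-\theta|\asymp y$. Hence $|z|=|\theta'-\theta|^2/(2|\theta|)\le C/\sqrt T$.

By Markov's inequality, the regret given $(\theta,\vartheta)$ is at most $CG$ on a part of $E$ of probability at least $c$. There Lemma 4.1 gives $\mathcal R+\mathcal R'\ge cTy^2$. Taking expectations, $G(\sqrt T+G+b+\kappa)\ge cT$, so $G\ge c\psi(\lambda)$. ∎

## Appendix E. Proof of Theorem 4.3

Theorem 4.2 gives $\mathrm{Rob}(\pi)\ge c\psi(1)$. Put
$$B=1+\mathrm{Con}(\pi),\quad M=B+b,\quad\lambda=\sqrt M,\quad y=1/\lambda,\quad\sigma=\min\{y,q^{-1/2}\}.$$
Let $C_0$ be a large constant. If $M^2\ge T/C_0$, then $F(B)\le T/M\le C\psi(1)$ and we are done. So assume $M^2<T/C_0$, which implies $B\le Ty^2/C_0$.

**Step 1: experts who escape the audit.** Draw $(\theta,\vartheta)$ with knowledgeability $\lambda$, and write
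$$p=\langle\theta,v\rangle,\qquad\varphi=pv,\qquad e=\theta-\varphi,\qquad s=|\vartheta|/p.$$
Thus $\vartheta=s\varphi$. Let
$$E=\{1\le p\le2,\ \ 1\le s\le1+\sigma,\ \ y/2\le|e|\le y\}.$$

By (2), the three variables $v$, $|e|$ and $(|\vartheta|,p)$ are independent, and $v$ is uniform. The condition on $|e|$ has probability at least $c$. On $E$ we have $|\vartheta|\in[1,4]$, and $p$ is within $2\sigma+4/(1+\lambda^2)\le4y$ of its conditional mean. So the joint density of $(p,s)$ is at least $c\lambda$ there. Writing $\Gamma$ for the standard Gaussian measure, we obtain for every $f\ge0$
$$\mathbb E[\mathbb 1_Ef(\varphi,s)]\ge c\lambda\int_1^{1+\sigma}\!\!\int_{1\le|\varphi|\le2}f(\varphi,s)\,\Gamma(d\varphi)\,ds.\tag{7}$$

**Step 2: a perfect expert who looks the same.** Let $\mathcal R_0(\varphi,s)$ be the regret of $\pi$ when the environment is $\varphi$, the expert knows $\varphi$ exactly, and the deliberateness is $\beta'=\beta\min\{s,1+\varepsilon\}\in\mathcal I$. For each $s$ we have $\int\mathcal R_0\,d\Gamma\le B$. By Markov's inequality, the set
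$$\Phi_s=\{\varphi:\ 1\le|\varphi|\le2,\ \mathcal R_0(\varphi,s)\le C_1B\}$$
has $\Gamma(\Phi_s)\ge c$ for a suitable constant $C_1$.

On $E\cap\{\varphi\in\Phi_s\}$, compare this environment with $(\theta,\vartheta)$ at deliberateness $\beta$. The two laws of demonstrated actions have the same direction $v$. They coincide if $\beta=\infty$. Otherwise their concentration parameters have ratio
$$1\le\frac{s}{\min\{s,1+\varepsilon\}}\le1+(\sigma-\varepsilon)_+\le1+N^{-1/2}.$$
By Lemma A.1(c), the $N$ actions contribute at most $C$ to the divergence. Since $e\perp v$, the offline rewards contribute at most $Cby^2\le C$.

**Step 3: conclusion.** Apply Lemma 4.1 with $\varphi$ as the first environment. Here $z=0$, $x\asymp y$ and $x^2\mathcal R_0\le C$. So the regret given $(\theta,\vartheta)$ is at least $c_1Ty^2-C_1B$, where $c_1$ and $C_1$ do not depend on $C_0$. Taking $C_0\ge2C_1/c_1$ makes this at least $c_1Ty^2/2$. By (7),
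$$\mathfrak{BR}_{\beta,\lambda}(\pi)\ge c\lambda\sigma Ty^2=\frac{cT}{\sqrt{M\max\{M,q\}}}\ge cF(B).\qquad∎$$

## Appendix F. Proof of Theorem 4.4

Write $\kappa=\kappa(\lambda)$, $\psi=\psi(\lambda)$, $M=B+b$ and $X=\langle\hat v,\theta-\vartheta\rangle$. Regret is at most $2T|\theta|$, so the failure event of Lemma 3.1 contributes at most $C$, by Cauchy–Schwarz. We work on its complement, where
$$(|X|-2\Lambda/\sqrt q)_+\le S\le|X|\le\Lambda/\lambda.$$
We use repeatedly that $\mathbb E|\theta|^{-1}$ and $\mathbb E|\vartheta|^{-1}$ are at most $C$.

**Exploration in step 2.** This costs $\lesssim n\lesssim B+\min\{\psi(1),T/\lambda^2\}\lesssim B+\psi$.

**The fallback in step 4.** If the test fails, then $D(\theta)\ge2\Lambda/\sqrt{n+b}$. Lemma 3.1(a) then forces $\kappa\le n+b\le C(\sqrt T+b)$, so $\psi(1)\le C\psi$. The further exploration costs $\lesssim\psi(1)$. By (1), each later round costs at most $2|\hat\theta-\theta|^2/|\theta|$. By Lemma 3.1(c) and (3), these rounds cost $\lesssim T/(\psi(1)+b)\asymp\psi(1)$ in expectation. So step 4 contributes $\lesssim\psi$.

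**Following the expert in step 3.** If the test passes, then $D(\theta)^2\lesssim\min\{1/\kappa,1/(n+b)\}$. If $n\ge\psi(1)$, the cost is $\lesssim\psi/|\theta|$ by (3). Otherwise $n\ge B+TS^2$, and the cost is $\lesssim f(X)/|\theta|$, where
$$f(x)=\frac{T}{\kappa+M+T(|x|-2\Lambda/\sqrt q)_+^2}.$$
It remains to bound
$$J=\mathbb E\big[\mathbb 1\{|\theta-\vartheta|\le\Lambda/\lambda\}\,f(X)/|\theta|\big].$$
Clearly $J\le CT/(\kappa+M)$. We claim that also
$$J\lesssim T/\sqrt{Mq}+\sqrt T.\tag{8}$$

If $\kappa=N\beta$, this follows from the first bound, since $\kappa\ge q$. Otherwise $\kappa=\lambda^2<\infty$. Condition on $\vartheta$ and the demonstrated actions. By (2), $X$ has density at most $C\lambda$ and is independent of the component of $\theta$ orthogonal to $\hat v$. That component is Gaussian in dimension at least $2$, so its inverse norm has mean at most $C\lambda$.

If $|\vartheta|\le2\Lambda/\lambda$, this mean is $\lesssim1/|\vartheta|$. If not, the indicator gives $1/|\theta|\le2/|\vartheta|$ directly. In both cases, integrating over $X$ and then over $\vartheta$ gives
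$$J\lesssim\lambda\int_{\mathbb R}f\lesssim\frac{\lambda T}{\sqrt q\,(\lambda^2+M)}+\lambda\sqrt{\frac T{\lambda^2+M}},$$
which proves (8). Combining the two bounds on $J$ with (3),
$$J\lesssim\min\Big\{\frac T\kappa,\frac TM,\frac T{\sqrt{Mq}}\Big\}+\min\Big\{\frac T\kappa,\frac Tb,\sqrt T\Big\}\lesssim\min\Big\{\frac T\kappa,F(B)\Big\}+\psi.$$
This proves the bound $U_B(\lambda)$.

The statement on robustness follows since $\psi(\lambda)\le\psi(1)$ and $\psi(1)\ge1/3$. For consistency, if $N\beta\ge\sqrt T$ then $T/\kappa(\infty)\le3\psi(\infty)\le3B$. Otherwise $B\ge\sqrt T/3$ and $F(B)\le T/B\le9B$. ∎

## Appendix G. Proof of Theorem 5.1

The demonstrations reveal $v$. Let $P$ project onto $v^\perp$, and let $\ell=1+\lambda_0^2$. In the assumed model, given $v$, the vector $P\theta$ is $\mathcal N(0,P/\ell)$ and is independent of $\langle\theta,v\rangle$. The latter is distributed as $(\lambda_0\chi+\zeta)/\sqrt\ell$, with $\chi$ a chi variable with $d$ degrees of freedom and $\zeta$ an independent standard Gaussian. Its density is at most $C$ everywhere and at least $c$ on $[1,4]$.

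Below, sums run over the demonstrations and the online rounds before $t$. The policy's posterior is $\mathcal N(\mu_t,M_t^{-1})$ reweighted by this density, where
$$M_t=\ell P+\sum A_sA_s^\top,\qquad\mu_t=M_t^{-1}\sum A_sR_s.$$
Fix the true $\theta=pv+e$ with $e\perp v$ and $2\le p\le3$. Then
$$\mu_t=pv+w_t+M_t^{-1}\sum A_s\eta_s,\qquad w_t=M_t^{-1}\sum A_s\langle A_s,e\rangle.$$

We have $M_t\succeq Nvv^\top+\ell P$ and $M_t\succeq\frac12(I+\sum A_sA_s^\top)$. By (F2), with probability $1-T^{-10}$ the noise term has $M_t$-norm at most $C\sqrt L$ for all $t\le T$. Call round $t$ *regular* if this bound holds at $t$. A draw from $\mathcal N(\mu_t,M_t^{-1})$ is within $M_t$-distance $C\sqrt L$ of $\mu_t$ with probability $1-T^{-10}$.

Suppose that round $t$ is regular and $|\langle w_t,v\rangle|\le1/2$. Since $N\ge CL$, such a draw then satisfies
$$1\le\langle\tilde\theta_t,v\rangle\le4,\qquad|P\tilde\theta_t|\le|Pw_t|+C_1\sqrt L/\lambda_0\tag{9}$$
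with probability $1-T^{-10}$. In particular, the reweighting multiplies probabilities by at most $C$. So the policy's own sample satisfies (9) with conditional probability at least $1-CT^{-10}$.

Write $\alpha_s=PA_s$, $c_s=\langle A_s,v\rangle$ and $Q_t=\sum|\alpha_s|^2$.

**The perfect expert.** Here $e=0$ and $w_t=0$, and $2\le p\le3$ has probability at least $c$. Given $\langle\tilde\theta_t,v\rangle$, the vector $P\tilde\theta_t$ is Gaussian on $v^\perp$ with precision at most $(\ell+Q_t)I$. Hence $|P\tilde\theta_t|^2\ge c/(\ell+Q_t)$ with conditional probability at least $3/4$. With (9), on a regular round, $|\alpha_t|^2\ge c/(\ell+Q_t)$ with conditional probability at least $1/2$.

Let $\bar Q=\mathbb E[Q_{T+1}\mid\theta]$. By Markov's inequality, each round is regular and has $Q_t\le2\bar Q$ with probability at least $1/4$. Thus $\bar Q\ge cT/(\ell+\bar Q)$, and so $\bar Q\ge cT/(\sqrt T+\lambda_0^2)$. By (1), the regret given $\theta$ is at least $\bar Q$.

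**The expert with $\lambda=1$.** With probability at least $c$ we have $2\le p\le3$ and $1\le|e|\le2$. Fix such a $\theta$, and let $a=(4+C_1)\sqrt L/\lambda_0$. If $a>1/6$, then $\lambda_0^3/L\le C\sqrt L$, and the claim follows from Theorem 4.2. So let $a\le1/6$.

We show by induction that, outside the failure events above, $c_t>0$ and $|\alpha_t|\le ac_t$ for all $t\le\min\{T,\lambda_0/a^2\}$. The demonstrations satisfy these conditions. If the earlier rounds do, then $Q_t\le\lambda_0$.

Cauchy–Schwarz gives $\sum\langle A_s,w_t\rangle^2\le\|w_t\|_{M_t}^2\le4Q_t$. The two blocks of the equation defining $w_t$ are
$$\ell Pw_t=\sum\alpha_s\big(\langle\alpha_s,e\rangle-\langle A_s,w_t\rangle\big),\qquad\langle w_t,v\rangle\sum c_s^2=\sum c_s\langle\alpha_s,e-Pw_t\rangle.$$
The first gives $|Pw_t|\le4Q_t/\ell\le4/\lambda_0\le1$. The second then gives $|\langle w_t,v\rangle|\le3a\le1/2$. So (9) applies and yields $\langle\tilde\theta_t,v\rangle\ge1$ and $|P\tilde\theta_t|\le a$, which closes the induction.

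The total failure probability is at most $CT^{-9}\le1/2$, as $T\ge N\ge CL$. All these actions lie within angle $1/6$ of $v$, while $\theta$ is at angle at least $\arctan(1/3)>0.3$ from $v$. Each therefore costs at least $c$, and there are at least $c\min\{T,\lambda_0^3/L\}$ of them. ∎

## Appendix H. Proofs of Lemma 5.2 and Theorem 5.3

**Proof of Lemma 5.2.** Fix the dataset. Let $\mathcal R(\theta)$ be the regret of $\pi$ with this dataset in environment $\theta$, and put $W(\theta)=\mathcal R(\theta)+1/|\theta|$. For any nonzero $\theta,\theta'$, use the notation of Lemma 4.1, and let
$$z'=\langle u',\theta-\theta'\rangle,\qquad g=\tfrac12(r+r')x^2=-(z+z').$$
We claim that
$$g\le CW(\theta)(T^{-1}+z'^2)+CW(\theta')(T^{-1}+z^2).\tag{10}$$

If $r'\ge2r$, then $|z'|\ge r'/2$, so $g\le3r'\le6z'^2/r$. The case $r\ge2r'$ is symmetric. Otherwise $g\asymp rx^2$, and by symmetry we may assume $\mathcal R\le\mathcal R'$. If $\mathcal Rg\ge1$, then $g\le\mathcal Rg^2\le2\mathcal Rz'^2+2\mathcal R'z^2$. If $\mathcal Rg<1$, Lemma 4.1 with identical offline data gives $\mathcal R'\ge cg\min\{T,z^{-2}\}$. This proves (10).

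Given the data before round $t$, the pair $(\theta,\tilde\theta_t)$ is exchangeable. So the expected regret of iTS in that round is $\frac12\mathbb Eg(\theta,\tilde\theta_t)$, and the two terms of (10) have the same mean. Hence
$$\mathfrak{BR}(\mathrm{iTS})\le C\,\mathbb E[W(\theta)(1+\Sigma)],\qquad\Sigma=\sum_{t\le T}\langle A_t,\theta-\tilde\theta_t\rangle^2.$$

Apply (F2) to the online data. As in Russo and Van Roy (2014), $\tilde\theta_t$ lies in the confidence ellipsoid with the same probability as $\theta$. So with probability $1-T^{-8}$ we have $\|\theta-\tilde\theta_t\|_{V_t}\lesssim1$ for all $t$, and then $\Sigma\lesssim1$ by the last part of (F2).

The failure event contributes at most $C$ by Hölder's inequality, since $\|W\|_2\le CT$ for $d\ge3$ and $\|\Sigma\|_4\le CT$. Finally, $\mathbb EW\le\mathfrak{BR}(\pi)+C$. ∎

**Proof of Theorem 5.3.** Let $j_*=\lceil2\log_2T\rceil$, $U_j=U_B(2^j)$ and $\Omega=\sum_j1/U_j\le j_*+1$. The hyperprior weights are $1/(\Omega U_j)$. By Theorem 4.4, $\pi_B$ has regret $\lesssim1/\Omega$ under the mixture. By Lemma 5.2, so does iTS. Regret is nonnegative in every component, so $\mathfrak{BR}_{\beta,2^j}(\mathrm{iTS})\lesssim U_j$.

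For $2^j\le\lambda\le2^{j+1}$, the density of $\mathcal N(0,I/\lambda^2)$ is at most $2^d$ times that of $\mathcal N(0,I/4^j)$. Also $U_j\le4U_B(\lambda)$. This proves the claim for $\lambda\le2^{j_*}$.

For larger $\lambda$, couple the models by
$$\theta=\frac{\lambda\xi+\xi'}{\sqrt{1+\lambda^2}},\qquad\vartheta=\sqrt{1+\lambda^{-2}}\,\xi,$$
with $\xi,\xi'$ independent standard Gaussian vectors. Passing from $2^{j_*}$ to $\lambda$ moves $\theta$ by at most $C(|\xi|+|\xi'|)/T^2$, and rescales $\vartheta$ by a factor $1+O(T^{-4})$. By Lemma A.1(c) and Pinsker's inequality, the laws of all the data given $(\xi,\xi')$ differ in total variation by at most $C(1+|\xi|+|\xi'|)T^{-3/2}$.

Realized regret is at most $2T|\theta|$ and is $2T$-Lipschitz in $\theta$. So the two Bayesian regrets differ by at most $C$. Since $U_{j_*}\le3U_B(\lambda)$, the claim follows. ∎
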